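# Active Hypothesis Testing: Does Looking Ahead Repair the Greedy Rule?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Receding-horizon maximization of expected confidence is analyzed for fixed-horizon active hypothesis testing with an inconclusive option. The models are finite and have full support, every experiment separates every pair of hypotheses, and the permitted miss probability decays subexponentially. The agent computes an optimal plan for the next $k$ experiments, performs the first one, and plans again. A model with three hypotheses and three experiments is constructed in which this agent attains an arbitrarily small fraction of the optimal misclassification exponent, simultaneously for all $k$ up to a small constant multiple of the horizon. The cause is arithmetic. Under an explicit condition that holds for Lebesgue-almost every model, any depth tending to infinity attains the optimal exponent. If plans are executed to the end, any such depth attains it in every model.

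## I. Introduction

An agent that chooses its experiments adaptively can seldom afford to plan all of them at once. A common compromise is to plan a limited number of steps ahead and to revise the plan after each observation. One expects the performance to approach the optimum as the plans get longer.

We examine this expectation in the setting of Kartik, Nayyar and Mitra [1], where an agent performs $N$ experiments and then either names a hypothesis or abstains. They determine the optimal misclassification exponent and propose the expected log-odds of the true hypothesis, called its *confidence*, as a design objective. They also observe that the Extrinsic Jensen–Shannon (EJS) rule [4] is the one-step greedy policy for this objective. That rule can perform poorly, and its failures have been attributed to its short horizon [5], [6]. We ask whether looking far enough ahead repairs it.

For example, suppose that two alternatives must be refuted, each by its own strong experiment. Confidence is governed by the less refuted alternative, so strong experiments pay off in pairs. A plan with an unpaired step does better to spend that step on a weak experiment that bears on both alternatives. If the weak experiment comes *first*, the agent performs it, plans again, and finds an unpaired step once more. We show that this can happen at every depth in a single model.

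We prove three results under Assumptions 1–3 below.

1. There is a model in which replanning attains an arbitrarily small fraction of the optimal exponent at all depths up to $\tau N$, where $\tau>0$ depends on the model.
2. For almost every model, replanning is asymptotically optimal whenever the depth tends to infinity, however slowly. On an open set of models, no constant depth suffices.
3. An agent that completes each plan before making the next is asymptotically optimal in every model whenever the depth tends to infinity. In particular, the objective of [1] is sound when it is maximized exactly.

Section II defines the strategies and Section III states the theorems. Section IV contains the proofs. Section V draws consequences for design, and Section VI concludes.

### A. Prior Work

Asymptotically optimal strategies go back to Chernoff [2]; see also [3]. Deterministic ones, based on a different criterion, appear in [7]. Confidence maximization is formulated as a Markov decision problem in [5], and the verification problem that we use as a sub-problem comes from [6]. Greedy rules are known to fail in other forms of active learning [8], while large blocks make myopic sampling optimal in a Gaussian estimation problem [9]. We know of no analysis of deeper replanning in the present problem.

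For finite Markov decision processes, it is classical that periodicity can spoil value iteration and the policies it generates, and that aperiodicity restores convergence [10]–[12]. We borrow Odoni's monotone bound [13] and Schweitzer's aperiodicity transformation [14]. That theory does not settle our question in either direction. A counterexample cannot prescribe transitions freely, because every experiment is always available and Bayesian updates commute. A convergence proof must handle an unbounded, continuous state space without a recurrence assumption. Both of our main proofs work by exchanging the order of experiments, a device familiar from bandit theory.

### B. Notation

We write $\mathbb P_i$ and $\mathbb E_i$ for probability and expectation under hypothesis $i$, and $D(\cdot\|\cdot)$ for Kullback–Leibler divergence. The *spread* of a vector is $\operatorname{sp}(s)=\max_j s_j-\min_j s_j$, and $\mathbf 1$ is the all-ones vector. The positive constants $c,K$ may depend on the model, but not on the horizon, the depth or the strategy.

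## II. Problem Formulation

The true hypothesis $H\in\mathcal H=\{1,\dots,M\}$ has a prior $\rho_1$ with full support. At time $n$, the agent uses its past data $I_n$ to select an experiment $U_n\in\mathcal U$. It then observes $Y_n\in\mathcal Y$ with law $p_H^{U_n}$. Both sets are finite. Let $\rho_n$ be the posterior given $I_n$, and define
$$
\lambda^i_j(u,y)=\log\frac{p_i^u(y)}{p_j^u(y)},\qquad 
\mathcal C_i(\rho)=\log\frac{\rho(i)}{1-\rho(i)},\qquad 
J_N^g(i)=\frac1N\mathbb E_i^g[\mathcal C_i(\rho_{N+1})-\mathcal C_i(\rho_1)],
$$
where $g$ is the experiment selection strategy.

After $N$ experiments, the agent declares $\hat H\in\mathcal H\cup\{\varnothing\}$. Let $\gamma_N(g)$ be the least value of $\mathbb P[\hat H\notin\{H,\varnothing\}]$ over inference rules satisfying $\mathbb P_i[\hat H\ne i]\le\epsilon_N$ for every $i$. It is infinite if there is no such rule. The assumptions of [1] are in force throughout.

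**Assumption 1.** All $p_i^u(y)$ are positive. Thus $|\lambda_j^i(u,y)|\le B$ for some $B$.

**Assumption 2.** $p_i^u\neq p_j^u$ for every $u$ and all $i\ne j$.

**Assumption 3.** $0<\epsilon_N\le 1/(2N)$ and $\log\epsilon_N=o(N)$.

Define
$$
D^*(i)=\max_{\alpha\in\Delta\mathcal U}\min_{j\ne i}\sum_u\alpha(u)D(p_i^u\|p_j^u),\qquad D^*=\min_iD^*(i).
$$
We use two results from [1]. By its Theorem 1, for every $g$ and $i$,
$$
-\log\gamma_N(g)\le N\min\{J_N^g(i),D^*(i)\}+K. \tag{1}
$$
By its Lemma 4, a rule that declares $i$ exactly when $\mathcal C_i(\rho_{N+1})-\mathcal C_i(\rho_1)\ge t$ has $\mathbb P[\hat H=i\mid H\ne i]\le e^{-t}$.

A sequence of strategies, one for each $N$, is *asymptotically optimal* if $-\frac1N\log\gamma_N(g)\to D^*$.

**Definition 1.** An *$m$-step plan* $\pi$ chooses each of $m$ experiments as a function of the preceding outcomes. It is *optimal at $\rho$* if it maximizes
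$$
G(\rho,\pi)=\sum_h\rho(h)\,\mathbb E_h^\pi[\mathcal C_h(\rho')-\mathcal C_h(\rho)],
$$
where $\rho'$ is the posterior at the end of the plan.

**Definition 2.** Fix a depth $k=k_N\in\{1,\dots,N\}$. A *replanning strategy* performs, at every time $n$, the first experiment of a plan of length $\min\{k,N-n+1\}$ that is optimal at $\rho_n$. A *committing strategy* executes such a plan completely before computing the next one. Ties may be broken in any way.

For $k=1$, both strategies are the EJS rule. For $k=N$, both maximize the objective $\sum_i\rho_1(i)J_N^g(i)$ of [1].

## III. Main Results

**Theorem 1 (Failure of replanning).** For every sufficiently large $L$, there are a model with three hypotheses, three experiments, three outcomes and a uniform prior, and a constant $\tau>0$, with the following property. The optimal exponent satisfies $D^*\ge L/2-1$, but every sequence of replanning strategies with $\limsup k_N/N\le\tau$ satisfies
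$$
\limsup_{N\to\infty}-\frac1N\log\gamma_N(g)\le4 .
$$

We next give a condition that excludes this behavior. Fix $i$ and a nonempty set $\mathcal J\subseteq\mathcal H\setminus\{i\}$, and write $\lambda(u,y)=(\lambda^i_j(u,y))_{j\in\mathcal J}$. A *word over* $\mathcal K\subseteq\mathcal U$ is a finite, possibly empty, sequence $w$ of pairs in $\mathcal K\times\mathcal Y$. Its length is $|w|$, and $\lambda(w)$ is the sum of $\lambda$ over its letters.

**Definition 3.** A nonempty set $\mathcal K\subseteq\mathcal U$ is

- *aperiodic* if, for every $\nu>0$, there are words $w,w'$ over $\mathcal K$ with $|w'|=|w|+1$ and $\operatorname{sp}(\lambda(w')-\lambda(w))<\nu$;
- *diffusive* if there is a vector $\xi\perp\mathbf 1$ such that the variables $\xi\cdot\lambda(u,Y)$, with $Y\sim p_i^u$ and $u\in\mathcal K$, have a common mean and positive variances.

A model is *regular* if every nonempty $\mathcal K$ is aperiodic or diffusive, for every $i$ and every $\mathcal J$ with $|\mathcal J|\ge2$.

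Informally, an aperiodic set can absorb one extra step without changing the balance among the alternatives. A diffusive set cannot maintain that balance at all.

**Theorem 2 (Replanning in regular models).**

a) In a regular model, replanning is asymptotically optimal whenever $k_N\to\infty$.

b) For fixed $M$, $\mathcal U$ and $\mathcal Y$ with $|\mathcal Y|\ge2$, Lebesgue-almost every family $(p_h^u)$ is regular. A model is also regular if each experiment has an *erasure*, meaning an outcome that is equally likely under all hypotheses.

**Theorem 3 (Committing).** In every model, committing is asymptotically optimal whenever $k_N\to\infty$.

## IV. Proof of Main Results

### A. Supporting Lemmas

For a fixed $i$, let $S_n(j)=\log(\rho_n(i)/\rho_n(j))$ for $j\ne i$. Then $\mathcal C_i(\rho_n)=-\log\sum_{j\ne i}e^{-S_n(j)}$. The first lemma is essentially Lemma 1 of [2].

**Lemma 1.** Under every strategy, $\mathbb P_i[\mathcal C_i(\rho_n)\le cn]\le Ke^{-cn}$.

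*Proof.* By Assumption 2, $\varrho=\max_{u,\,j\ne i}\sum_y\sqrt{p_i^u(y)p_j^u(y)}<1$. Hence
$$\mathbb E_ie^{-\mathcal C_i(\rho_n)/2}\le\sum_{j\ne i}\mathbb E_ie^{-S_n(j)/2}\le K\varrho^n.$$
Apply Markov's inequality. ∎

**Lemma 2.** Suppose that, for each $i$ and $N$, there are $I_{n+1}$-measurable variables $\zeta_n$ such that
$$
|\zeta_n|\le K,\qquad \mathbb E_i[\zeta_n\mid I_n]\ge-KNe^{-\mathcal C_i(\rho_n)},\qquad 
\mathcal C_i(\rho_{N+1})\ge ND^*(i)-o(N)+\sum_{n=1}^N\zeta_n,
$$
where the $o(N)$ term is deterministic. Then the strategies are asymptotically optimal.

*Proof.* Fix a small $\nu>0$. By Lemma 1, except with probability exponentially small in $N$, we have $\mathcal C_i(\rho_n)\ge c\nu N$ for all $n\ge\nu N$. The conditional means of the $\zeta_n$ then sum to at least $-K\nu N-o(1)$. By Azuma's inequality, $\sum_n\zeta_n\ge-(K+2)\nu N$ except with exponentially small probability.

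Declare $i$ when its confidence has grown by at least $N(D^*-(K+3)\nu)$. For large $N$, at most one hypothesis qualifies, and the constraints hold by Assumption 3. The threshold bound gives $\gamma_N(g)\le Me^{-N(D^*-(K+3)\nu)}$. Let $\nu\downarrow0$ and use (1). ∎

### B. The Verification Sub-problem

Fix $i$ and $\mathcal J$. For $s\in\mathbb R^{\mathcal J}$, define
$$
P_uF(s)=\sum_yp_i^u(y)F(s+\lambda(u,y)),\qquad V_0(s)=-\log\sum_{j\in\mathcal J}e^{-s_j},\qquad V_m=\max_uP_uV_{m-1}.
$$
The operators $P_u$ commute. Unless stated otherwise, $\mathcal J=\mathcal H\setminus\{i\}$, so that $V_0(S_n)=\mathcal C_i(\rho_n)$. The value of one additional step and its infimum are
$$
d_m=V_{m+1}-V_m,\qquad \delta_m=\inf_sd_m(s).
$$

**Lemma 3.**

a) $V_m$ is 1-Lipschitz in the maximum norm. Also $|d_m|\le B$ and $|d_m(s)-d_m(s')|\le\operatorname{sp}(s-s')$.

b) If $u$ attains the maximum defining $V_m(s)$, then $d_m(s)\ge P_ud_{m-1}(s)$. In particular, $\delta_m$ is nondecreasing.

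c) $V_{m+\ell}\ge V_m+\ell D^*(i)-B\sqrt{2\ell\log M}$.

d) Let $\mathcal J=\mathcal H\setminus\{i\}$. If $u$ begins an $m$-step plan that is optimal at $\rho_n$, then
$$P_uV_{m-1}(S_n)\ge V_m(S_n)-2mBe^{-\mathcal C_i(\rho_n)}.$$

*Proof.* By induction, $V_m$ is coordinatewise nondecreasing and $V_m(s+t\mathbf 1)=V_m(s)+t$. This gives (a). For (b), subtract $V_m(s)=P_uV_{m-1}(s)$ from $V_{m+1}(s)\ge P_uV_m(s)$.

For (c), draw the first $\ell$ experiments independently from a distribution attaining $D^*(i)$. This gives
$$V_{m+\ell}\ge V_m+\mathbb E_i\min_j\sum_{n\le\ell}\lambda_j^i(U_n,Y_n).$$
Each sum has mean at least $\ell D^*(i)$ and is sub-Gaussian with variance parameter $\ell B^2$. The standard bound on an expected maximum proves (c).

For (d), each expectation in Definition 1 is the divergence between the laws of the outcomes given $H=h$ and given $H\neq h$. It therefore lies in $[0,mB]$. Hence $G(\rho,\pi)$ differs from the expectation with $h=i$ by at most $mB(1-\rho(i))\le mBe^{-\mathcal C_i(\rho)}$. A maximizer of $G$ is within twice this amount of maximizing that expectation. ∎

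### C. Proof of Theorem 1

*1) The model.* Put $\eta=e^{-L/2}$ and $\theta=1/L$. The two *steering* experiments $+$ and $-$ have outcomes $y\in\{-1,1\}$, with
$$
p_1^{+}(1)=p_1^{-}(-1)=1-\eta,\qquad p_2^{\pm}(y)=\frac1{1+e^{Ly}} .
$$
The *waiting* experiment $0$ has outcomes $y\in\{-2,0,2\}$, with
$$
p_1^0(0)=1-\theta,\quad p_1^0(\pm2)=\frac\theta2,\qquad p_2^0(0)=\frac14,\quad p_2^0(\pm2)=\frac{3/4}{1+e^{\pm2L}} .
$$
For all three experiments, set $p_3^u(y)=p_2^u(-y)$, which equals $e^{Ly}p_2^u(y)$. To obtain a common three-letter alphabet, split one outcome of each steering experiment into two equally likely copies. Assumptions 1 and 2 hold for large $L$.

Let $H_b$ denote binary entropy. The average $\frac12[D(p_1^u\|p_2^u)+D(p_1^u\|p_3^u)]$ equals $D_{\rm s}$ for steering and $D_0$ for waiting, where, as $L\to\infty$,
$$
\begin{aligned}
D_{\rm s}&=\log(2\cosh(L/2))-H_b(\eta)=L/2+o(1),\\
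D_0&=(1-\theta)\log(4-4\theta)+\theta\log(\tfrac43\theta\cosh L)=1+\log4+o(1).
\end{aligned}
$$
Mixing $+$ and $-$ equally gives $D^*(1)\ge D_{\rm s}$. Further, $D(p_2^+\|p_1^+)=L/2+o(1)$ and $D(p_2^+\|p_3^+)=L\tanh(L/2)$. Hypothesis 3 is symmetric to hypothesis 2. Thus $D^*\ge L/2-1$.

*2) Reduction to a walk on the integers.* Take $i=1$. The imbalance $x_n=(S_n(2)-S_n(3))/L$ starts at zero and has increments $Y_n$. On functions of $x$,
$$
\begin{aligned}
P_\pm F(x)&=(1-\eta)F(x\pm1)+\eta F(x\mp1),\\
P_0F(x)&=(1-\theta)F(x)+\tfrac\theta2[F(x+2)+F(x-2)].
\end{aligned}
$$
By induction, $V_m(s)=\frac12(s_2+s_3)+mD_{\rm s}-\frac L2W_m(x)$, where $\kappa=\frac2L(D_{\rm s}-D_0)$ and
$$
W_0(x)=\tfrac2L\log\big(2\cosh\tfrac{Lx}2\big),\qquad 
W_m=\min\{P_+W_{m-1},\ P_-W_{m-1},\ \kappa+P_0W_{m-1}\}. \tag{2}
$$
We call the three terms the *costs* of the experiments. For large $L$,
$$
\tfrac12\le\kappa\le1,\qquad \tfrac12\le W_0(x+1)-W_0(x)\le1\quad(x\ge0), \tag{3}
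$$
$$
W_0(1)-\kappa-P_0W_0(0)\ge\tfrac2L(D_0-\log2-1)\ge\tfrac1L . \tag{4}
$$

The benefit of waiting first and the benefit of postponing the wait can both be exponentially small in the length of the plan. The next lemma compares them at every length.

**Lemma 4.** For all sufficiently large $L$, the following hold in (2) for every $m\ge1$.

a) At $x\neq0$, steering away from zero costs at least $\eta^m$ more than steering toward zero.

b) If $|x|\le1$ and $m+x$ is odd, each steering experiment costs at least $\eta^m$ more than waiting.

*Proof.* Let $P$ act as $P_-$ at $x\ge0$ and as $P_+$ at $x<0$. Both $P$ and $P_0$ preserve evenness. Write $\nabla F(x)=F(x+2)-F(x)$. For even $F$, we have $\nabla F(-1)=0$ and $\nabla F(-2)=-\nabla F(0)$. Also
$$
\nabla PF(x)=(1-\eta)\nabla F(x-1)+\eta\nabla F(x+1)\qquad(x\ge0). \tag{5}
$$

*Step 1: the direction of steering.* Suppose that $F$ is even and $\nabla F\ge b>0$ on $x\ge0$. For $x\ge1$,
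$$
(P_+-P_-)F(x)=(1-2\eta)\nabla F(x-1). \tag{6}
$$
Hence $\min\{P_+F,P_-F\}=PF$. Moreover, $\nabla PF\ge\eta b$ and $\nabla P_0F\ge(1-\theta)b$ on $x\ge0$. A common lower bound on $\nabla$ is preserved by taking minima. Thus each $W_m$ is even and $\nabla W_m\ge\eta^m$ on $x\ge0$. Now (6) proves (a).

Let $A_m=P^mW_0$ be the cost of never waiting, and put $a_m=\nabla A_m$. By (3) and (5), $\eta^m\le a_m\le2$ on $x\ge0$.

*Step 2: even parity.* We claim that
$$
W_m(x)\ge\begin{cases}A_m(x),&m+x\text{ even},\\ A_{m+1}(x),&m+x\text{ odd}.\end{cases} \tag{7}
$$
By (3), $PW_0\le W_0$ away from zero, which proves the case $m=0$. It also gives $P^2W_0\le W_0$ at nonzero even points, while $P^2W_0(0)\le W_0(0)+2\eta$. Applying $P^{m-1}$ yields $A_{m+1}(x)\le A_{m-1}(x)+2\eta$ when $m+x$ is odd.

Assume (7) for $m-1$. Steering preserves the parity of $m+x$, so its cost satisfies the claimed bound. Waiting reverses that parity. If $m+x$ is even, waiting costs at least
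$$\kappa+P_0A_m(x)\ge\kappa-2\theta+A_m(x).$$
If $m+x$ is odd, it costs at least
$$\kappa+P_0A_{m-1}(x)\ge\kappa-2\theta-2\eta+A_{m+1}(x).$$
Since $\kappa\ge2\theta+2\eta$, (7) follows. Clearly $W_m\le A_m$, so $W_m(x)=A_m(x)$ whenever $m+x$ is even.

*Step 3: odd parity.* Let $m+x$ be odd. By Step 2, waiting costs exactly $Q_m(x)=\kappa+P_0A_{m-1}(x)$. Its regret is $R_m(x)=Q_m(x)-W_m(x)\ge0$. We prove (b) by induction, together with
$$
R_m(x)\le3a_{m-1}(x-2)\qquad(x\ge1). \tag{8}
$$
For $m=1$, (b) follows from (4). For $x\ge2$, (3) gives $R_1(x)\le\kappa+2\theta+1\le3a_0(x-2)$.

Let $m\ge2$. By symmetry take $x\ge0$, where $-$ is a best steering experiment. Since $P_-$ and $P_0$ commute, the cost of steering minus that of waiting is
$$
P_-W_{m-1}(x)-Q_m(x)=P_0(P_--P)A_{m-2}(x)-P_-R_{m-1}(x). \tag{9}
$$
The function $(P_--P)A_{m-2}$ vanishes at $z\ge0$ and equals $(1-2\eta)a_{m-2}(|z|-1)$ at $z<0$. The first term on the right of (9) is therefore zero for $x\ge2$, and equals
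$$
\tfrac\theta2(1-2\eta)\,a_{m-2}(1-x)\qquad\text{for }x\in\{0,1\}.
$$
By induction, $P_-R_{m-1}(x)$ is zero if $x=0$, and equals $\eta R_{m-1}(2)\le3\eta\,a_{m-2}(0)$ if $x=1$. Since $\eta/\theta\to0$ as $L\to\infty$, in both cases (9) is at least $\frac\theta4\eta^{m-2}\ge\eta^m$. This proves (b), and with it (8) at $x=1$.

For $x\ge2$, (9), the induction hypothesis and (5) give
$$
R_m(x)=P_-R_{m-1}(x)\le3\big[(1-\eta)a_{m-2}(x-3)+\eta a_{m-2}(x-1)\big]=3a_{m-1}(x-2).
$$
This completes the induction. ∎

*3) The replanning agent.* Call time $n$ *exceptional* if $n>N-k+1$ or $2kBe^{-\mathcal C_1(\rho_n)}\ge\frac L2\eta^k$. The second condition forces $\mathcal C_1(\rho_n)\le Kk$. By Lemma 1, the expected number of exceptional times under $\mathbb P_1$ is $O(k)$.

Let $\mathcal T=\{0\}$ if $k$ is odd and $\mathcal T=\{-1,1\}$ if $k$ is even. By Lemmas 3(d) and 4, at nonexceptional times the agent waits on $\mathcal T$, and it never steers away from zero at a nonzero point.

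Consider the distance from $x_n$ to $\mathcal T$, which starts at most 1. A nonexceptional steering step lowers it in expectation by at least $1-2\eta$. Waiting raises it in expectation by at most $2\theta$, and any step changes it by at most 2. As the distance is nonnegative, the expected number of steering steps is at most $2\theta N/(1-2\eta)+O(k)$.

Since $\mathcal C_1(\rho_{N+1})\le\frac12(S_{N+1}(2)+S_{N+1}(3))$, we obtain
$$
J_N^g(1)\le D_0+\frac{2\theta D_{\rm s}}{1-2\eta}+K\frac kN .
$$
The first two terms tend to $2+\log4<3.5$ as $L\to\infty$. Take $L$ large, put $\tau=1/(2K)$, and apply (1). ∎

### D. Proof of Theorems 2 and 3

The main task is to show that, in a regular model, one additional step at the end of a long plan is worth nearly $D^*(i)$ or more, uniformly over states. We first show that balancing the alternatives requires an aperiodic set of experiments. This uses a weak anti-concentration bound for controlled martingales; see [15] for quantitative results of this kind.

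**Lemma 5.** Fix $i$ and $\mathcal J$ with $|\mathcal J|\ge2$ in a regular model. For all $m\ge1$ and $\Lambda,\nu>0$, there is a length $t$ with the following property. Under any $t$-step plan and from any initial state, with $\mathbb P_i$-probability at least $1-\nu$, either the final state has spread greater than $\Lambda$, or the experiments used at least $m$ times form an aperiodic set.

*Proof.* For $t\ge m|\mathcal U|$, the set in question is nonempty. Fix a diffusive set $\mathcal K$, with vector $\xi$ and common mean $\mu$, and let $s$ be the initial state. Define a martingale with $Z_0=\xi\cdot s+t\mu$. Its increment is $\xi\cdot\lambda(U_n,Y_n)-\mu$ if $U_n\in\mathcal K$, and an independent fair sign otherwise. The increments are bounded by some $b$, and their conditional variances are at least some $\sigma^2>0$.

Suppose that $\mathcal K$ is exactly the set used at least $m$ times and that the final spread is at most $\Lambda$. At most $m|\mathcal U|$ steps then lie outside $\mathcal K$, so $|Z_t|\le\Lambda'$ for a constant $\Lambda'$ independent of $t$ and $s$.

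Over a stretch of $\ell$ steps starting from value $z$, the final value of the martingale has conditional second moment at least $z^2+\sigma^2\ell$ and conditional fourth moment at most $K(z^2+\ell)^2$. By the Paley–Zygmund inequality, its modulus is at least $\sigma\sqrt{\ell/2}$ with conditional probability at least $c$, uniformly in $z$ and $\ell$.

Choose $r$ consecutive stretches, working backward from time $t$. Make each so long that $\sigma\sqrt{\ell/2}$ exceeds $\Lambda'$ plus $b$ times the total length of the later stretches. If any stretch ends with such a large modulus, then $|Z_t|>\Lambda'$. Hence $\mathbb P_i[|Z_t|\le\Lambda']\le(1-c)^r$ for all large $t$. Take $r$ large and sum over the diffusive sets. ∎

**Lemma 6.** In a regular model, $\lim_m\delta_m\ge D^*(i)$ for every $i$ and $\mathcal J$.

*Proof.* We use induction on $|\mathcal J|$. If $\mathcal J=\{j\}$, then $d_m=\max_uD(p_i^u\|p_j^u)\ge D^*(i)$. Let $|\mathcal J|\ge2$ and $\delta=\lim_m\delta_m$. Suppose, for a contradiction, that $\Gamma=D^*(i)-\delta>0$.

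*Step 1: constants.* Choose $\ell$ with $B\sqrt{2\log M/\ell}\le\Gamma/4$. For each aperiodic $\mathcal K$, take words $w,w'$ as in Definition 3 with accuracy $\Gamma/(4\ell)$. For $0\le e<\ell$, let $w_e$ consist of $e$ copies of $w'$ and $\ell-e$ copies of $w$. Then
$$
|w_e|=|w_0|+e,\qquad \operatorname{sp}(\lambda(w_e)-\lambda(w_0))\le\Gamma/4. \tag{10}
$$
Let $m\ge1$ bound the lengths of all these words, and let $p=\min_{u,y}p_i^u(y)$. Choose $\nu\in(0,1)$ with
$$
(2mB+2)\,\nu\,p^{-m}\le\Gamma/4. \tag{11}
$$
Call a pair $(n,s)$ *low* if $d_n(s)\le\delta+\nu$. In this proof, $n$ counts the steps that remain.

Choose $n_0$ such that $\delta_{n_0}\ge\delta-\nu/8$. By induction, we may also require the corresponding infimum for each nonempty proper subset of $\mathcal J$ to be at least $D^*(i)-\Gamma/4$.

If $s$ has large spread, its ordered coordinates contain a large gap. As the gap grows, the effect of the coordinates above it on $V_{n_0}(s)$ and $V_{n_0+1}(s)$ vanishes uniformly. So $d_{n_0}(s)\ge D^*(i)-\Gamma/2>\delta+\nu$ once the spread is large enough. Hence there is a $\Lambda$ such that $\operatorname{sp}(s)\le\Lambda$ whenever $(n_0,s)$ is low.

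*Step 2: a low pair from which an aperiodic set is almost certain to be used.* Choose $q$ with $2^{|\mathcal U|}(1-\nu)^q<1/2$, and put $r=q2^{|\mathcal U|}$. Define $n_1<\dots<n_r$ by letting $n_l-n_{l-1}$ be the length given by Lemma 5 for the parameters $m$, $\Lambda+2Bn_{l-1}$ and $1/(4r)$.

Start from a state with $d_{n_r}\le\delta+\nu/8$, and follow a plan attaining $V_{n_r}$ until $n_0$ steps remain. By Lemma 3(b), $d_n-\delta_{n_0}$ is a nonnegative supermartingale along this path, with initial value at most $\nu/4$. By the maximal inequality, with probability at least $3/4$ every pair on the path is low. On that event, the spread with $n$ steps remaining is at most $\Lambda+2Bn$.

Lemma 5 now shows that, with probability at least $1/2$, all pairs are low and each of the $r$ windows uses every member of some aperiodic set at least $m$ times. One such set then occurs in at least $q$ windows.

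For a fixed aperiodic $\mathcal K$, cut the path into successive rounds. A round ends as soon as each member of $\mathcal K$ has been used $m$ times in it. Suppose that every round starting at a low pair were completed with conditional probability at most $1-\nu$, for every aperiodic $\mathcal K$. The event of the previous paragraph would then have probability at most $2^{|\mathcal U|}(1-\nu)^q<1/2$, which is false.

Consequently, there are an aperiodic $\mathcal K$ and a low pair $(n,s)$, with $n\ge n_0+m$, such that a plan attaining $V_n(s)$ uses every member of $\mathcal K$ at least $m$ times with probability at least $1-\nu$.

*Step 3: moving experiments to the front.* Take any $u_1,\dots,u_t\in\mathcal K$ with $t\le m$. Perform these experiments first and store their outcomes. Then imitate the plan of Step 2, answering its requests from the store whenever possible, and stop after $n$ actual experiments.

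Under this coupling, the two plans end in the same state if the original plan consumes the entire store. This has probability at least $1-\nu$. In all cases, the final states differ by at most $2mB$ in the maximum norm. Therefore
$$
P_{u_1}\cdots P_{u_t}V_{n-t}(s)\ge V_n(s)-2mB\nu .
$$
We also have $P_{u_1}\cdots P_{u_t}V_{n+1-t}(s)\le V_{n+1}(s)$. Subtracting gives
$$
P_{u_1}\cdots P_{u_t}d_{n-t}(s)\le\delta+(2mB+1)\nu .
$$
Now $d_{n-t}\ge\delta-\nu$ everywhere, and each outcome sequence has probability at least $p^m$. By (11), every word $w$ over $\mathcal K$ of length at most $m$ satisfies
$$
d_{n-|w|}(s+\lambda(w))\le\delta+\Gamma/4. \tag{12}
$$

*Step 4: telescoping.* Put $z=s+\lambda(w_0)$. By (10), (12) and Lemma 3(a),
$$d_{n-|w_0|-e}(z)\le\delta+\Gamma/2\qquad(0\le e<\ell).$$
These $\ell$ terms sum to $V_{a+\ell}(z)-V_a(z)$, where $a=n-|w_0|-\ell+1$. By Lemma 3(c), this difference is at least $\ell(\delta+3\Gamma/4)$. This is the required contradiction. ∎

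*Proof of Theorems 2(a) and 3.* Every continuation of an optimal plan is optimal, since all outcomes have positive probability. For either strategy, $U_n$ therefore begins a plan that is optimal at $\rho_n$ and has a deterministic length $m_n$, with $m_N=1$. Put $m_0=1$ and
$$
\zeta_n=V_{m_n-1}(S_{n+1})-V_{m_n}(S_n).
$$
By Lemma 3(a) and (d), these variables satisfy the first two conditions of Lemma 2. Telescoping gives
$$
\mathcal C_i(\rho_{N+1})-\mathcal C_i(\rho_1)=\sum_{n=1}^N\zeta_n+\sum_{n=1}^N\big(V_{m_n}-V_{m_{n-1}-1}\big)(S_n).
$$
For a committing strategy, only the first step of each plan contributes to the last sum. By Lemma 3(c), that sum is at least
$$ND^*(i)-\lceil N/k\rceil B\sqrt{2k\log M}.$$
For a replanning strategy, it is at least
$$kD^*(i)-B\sqrt{2k\log M}+(N-k)\delta_{k-1}.$$
When $k_N\to\infty$, both bounds are at least $ND^*(i)-o(N)$, the second by Lemma 6. Apply Lemma 2. ∎

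*Proof of Theorem 2(b).* If each experiment has an erasure, every $\mathcal K$ is aperiodic: take $w$ empty and let $w'$ be one erasure.

For the first assertion, draw the $p_h^u$ independently and uniformly from the simplex. Assumptions 1 and 2 hold almost surely. Fix $i$, $\mathcal K$ and $\mathcal J$, with $q=|\mathcal J|\ge2$. Choose distinct outcomes $y_0,y_1$ and put $v^u=\lambda(u,y_1)-\lambda(u,y_0)$. These vectors are independent and have densities.

Suppose that $|\mathcal K|\ge q$. Almost surely, $q-1$ of the $v^u$ form a basis of $\mathbb R^{\mathcal J}/\mathbb R\mathbf 1$, and the coordinates of a further one, together with 1, are rationally independent. By Kronecker's theorem, they generate a dense subgroup. Some integer combination of them is thus arbitrarily close to $-\lambda(u,y_0)$ modulo $\mathbb R\mathbf 1$, for a fixed $u\in\mathcal K$. Adding $\lambda(u,y_0)$ gives an integer combination of letters with coefficient sum 1 and arbitrarily small spread. Its positive and negative parts are the words $w'$ and $w$. So $\mathcal K$ is aperiodic.

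Suppose that $|\mathcal K|<q$, and write $D^u=(D(p_i^u\|p_j^u))_{j\in\mathcal J}$. Given $p_i^u$, the coordinates of $D^u$ are independent and atomless. Hence $D^u$ avoids any fixed proper affine subspace almost surely. For each $u\in\mathcal K$, condition on experiment $u$ and reveal the others one at a time. This shows that the $|\mathcal K|+1\le q$ vectors
$$\mathbf 1,\qquad v^u,\qquad D^{u'}-D^u\quad(u'\in\mathcal K\setminus\{u\})$$
are almost surely linearly independent. We can therefore choose $\xi$ orthogonal to $\mathbf 1$ and to all the differences $D^{u'}-D^u$, but to none of the $v^u$. So $\mathcal K$ is diffusive. ∎

## V. Discussion on Strategy Design

In the model of Theorem 1, the set $\{+,-\}$ is neither aperiodic nor diffusive. It can hold the two alternatives in balance, but every step changes the parity of the imbalance. Erasing each observation with any small positive probability makes the model regular. By Theorem 2, *degrading* the experiments in this way can raise the exponent of a replanning agent with $k_N\to\infty$ and $k_N=o(N)$ by an arbitrarily large factor.

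The erasures need not actually occur. The following remedy applies Schweitzer's transformation [14] to the planner alone.

**Corollary 1.** Suppose that, at every time, the agent performs the first experiment of a $k$-step plan that is optimal for a fictitious model in which each observation is erased with probability $1/2$. If $k_N\to\infty$ and $k_N=o(N)$, this strategy is asymptotically optimal in every model.

*Proof.* Use hats for the fictitious model. It is regular, and $\hat D^*(i)=D^*(i)/2$. Also $P_uF-F=2(\hat P_uF-F)$. By Lemma 3(d),
$$\zeta_n=\hat V_k(S_{n+1})-\hat V_k(S_n)-2\hat\delta_{k-1}$$
has conditional mean at least $-4kBe^{-\mathcal C_i(\rho_n)}$, and it is bounded. Since $|\hat V_k-V_0|\le kB=o(N)$, Lemmas 6 and 2 finish the proof. ∎

The requirement $k_N\to\infty$ in Theorem 2 cannot be replaced by a large constant depth, even one chosen for the model.

**Proposition 1.** On a nonempty open set of models with three hypotheses, no replanning strategy of constant depth is asymptotically optimal.

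*Proof.* Let each experiment return two independent bits, indexed by $j=2,3$. Bit $j$ has mean $1-e^{-b_j}$ under hypothesis $j$ and mean $\nu$ otherwise. Use four experiments, with $(b_2,b_3)=(5,1),(1,5),(4,3),(3,4)$. As $\nu\to0$, we have $D(p_1^u\|p_j^u)\to b_j$, while $D^*(2)$ and $D^*(3)$ tend to infinity.

Fix a small $\nu$ and any sufficiently close model. Then $D^*=D^*(1)$ is close to $7/2$. By the minimax theorem, there is a distribution $\beta$ on $\{2,3\}$ with $\sum_j\beta(j)D(p_1^u\|p_j^u)\le D^*$ for every $u$. It is necessarily close to uniform, so the inequality is strict for the first two experiments.

Fix $k$. If $|s_2-s_3|$ is large and $s_j$ is the smaller coordinate, then $P_uV_{k-1}(s)$ is close to
$$s_j+D(p_1^u\|p_j^u)+(k-1)\max_{u'}D(p_1^{u'}\|p_j^{u'}).$$
By Lemma 3(d), the agent uses one of the first two experiments whenever $|S_n(2)-S_n(3)|$ and $\mathcal C_1(\rho_n)$ both exceed a constant depending on $k$.

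Every experiment can move $S_n(2)-S_n(3)$ in either direction. A bounded number of suitable outcomes therefore takes its modulus above that constant from any state. Together with Lemma 1, this shows that the first two experiments are used with probability bounded away from zero at all large times. Since $\mathcal C_1(\rho_n)\le\beta\cdot S_n$, we get $\limsup_NJ_N^g(1)<D^*$. Apply (1). ∎

## VI. Conclusions

Under Assumptions 1–3, maximizing expected confidence yields the optimal misclassification exponent, and so does maximizing it over blocks of growing length. Revising the plan after every observation can lose nearly all of that exponent, even at a depth proportional to the horizon. For growing depths, this failure is confined to a null set of models, and for sublinear growing depths it is removed by planning for fictitious erasures. We have not shown that regularity is necessary, and the proof of Lemma 6 gives no rate of convergence.
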